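# How Much of the Past Must an Online Meta Learner Keep?

Claude

*Autonomous unpublished manuscript*

## Abstract

An online meta learner chooses an initialization, adapts it to the current task by a gradient step, and competes with the best initialization in hindsight. We determine how its regret depends on its memory. Consider convex $L$-smooth tasks in dimension $d$ and step size $\eta$, and put $\kappa=\eta^2L$. With a buffer of $B$ tasks and an additional state, the minimax regret over $T$ rounds is

$$\sqrt T+T\min\Big\{\kappa,\sqrt{\kappa d/B}\Big\}$$

up to a factor $O(\sqrt{\log T})$. This holds for horizons and state sizes up to $2^{\Omega(d)}$. The upper bound uses a single state vector and allows adversarial tasks. The lower bound uses i.i.d. tasks and allows any compression of the past. In particular, a fixed-size state alone suffers linear regret, and for $\kappa\ge1/d$ matching perfect recall takes essentially as much memory as perfect recall. Nearly linear memory is needed even for two-shot Huber regression.

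## 1. Introduction

Online meta learning (Finn et al., 2019) asks an agent to become better at learning as tasks arrive. Its original algorithm, follow the meta leader (FTML), stores every task. Acar, Zhu and Saligrama (2021) asked whether this is necessary. Their method MOML replaces the stored tasks with a fixed-size state, and their variant B-MOML adds a buffer of $B$ tasks.

**Adaptation destroys convexity.** The adversarial guarantees of these two papers against the best initialization require the loss *after adaptation* to be convex. In that case online gradient descent (OGD) already has low regret, so memory plays no role. Convexity of the tasks does not imply this assumption. Whether recall is needed was therefore left open even for convex tasks.

**The price of forgetting.** We show that the answer is governed by $\kappa=\eta^2L$, which bounds how far one gradient step takes the loss from convexity. A buffer of fewer than about $d/\kappa$ tasks does not help. Beyond that size, regret decreases as $1/\sqrt B$. It reaches the perfect-recall rate only when the learner keeps roughly a $\min\{1,\kappa d\}$ fraction of all tasks.

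**Contributions.**

- We give an algorithm, Anchored Replay, that attains this tradeoff with one state vector and a buffer (Theorem 1).
- We prove a matching lower bound for every learner with the same number of bits, however it uses them (Theorem 2).
- We show that the need for nearly linear memory already arises in a standard regression model (Theorem 3).

### 1.1. Related Work

**Online meta learning.** Finn et al. (2019) show that the MAML loss (Finn et al., 2017) is convex when the tasks are strongly convex with Lipschitz Hessians and the step is small. Acar et al. (2021) obtain $O(\sqrt T)$ regret by assuming convexity after adaptation, or a Polyak–Łojasiewicz condition with i.i.d. tasks. Otherwise they bound gradient norms, as do Zhuang et al. (2020). Khodak et al. (2019) work with convex surrogate objectives. Zhou et al. (2019) use the Moreau envelope, which also appears in our upper bound.

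**Online and continual learning with limited memory.** Srinivas et al. (2022) and Peng and Rubinstein (2023) give memory–regret tradeoffs for experts. Their lower bounds concern memories too small to hold one round of losses, whereas our learner may hold many complete rounds. Schneider and Vodrahalli (2024) show that a learner who sees only the last $B$ rounds suffers regret $\Omega(T/\sqrt B)$. Chen et al. (2022) prove a linear memory bound for continual PAC learning, where the goal is accuracy on every past task.

**Memory–sample lower bounds.** Raz (2016) and Garg et al. (2018) developed lower bounds for parities and extractor matrices, and we use their device of truncating large likelihood ratios. For parities on $r$ bits with label bias $\varepsilon$, Garg et al. (2021) proved an $\Omega(r^2/\varepsilon)$ memory bound and conjectured $\Omega(r^2/\varepsilon^2)$. Two recent preprints prove that conjecture (arXiv:2612.49123; arXiv:2612.50783). Our Proposition 1 contains it as a special case, for which we claim no novelty. Theorem 2 needs a version for long samples and rare signals, which we prove directly.

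**Stochastic convex optimization.** Convex bumps on an exponentially large packing were used by Feldman (2016). Carmon et al. (2024) analyze empirical risk minimization by splitting a convex loss into a linear part and a nonnegative remainder. We use both ideas.

## 2. Method

Let $\Theta$ be the unit ball of $\mathbb R^d$. A task is a convex, 1-Lipschitz, $L$-smooth function $f:\mathbb R^d\to\mathbb R$. Throughout,

$$L\ge1,\qquad 0<\eta\le\frac1{2L},\qquad \kappa=\eta^2L,$$

and $c,C$ denote positive absolute constants.

**Adaptation function.** In round $t$ the learner plays $\theta^t\in\Theta$, then sees $f^t$ and suffers $\ell^t(\theta^t)$, where

$$\ell^t=f^t\circ U^t,\qquad U^t(\theta)=\theta-\eta\nabla f^t(\theta).$$

Its regret is

$$R_T=\sum_{t=1}^T\ell^t(\theta^t)-\min_{\theta\in\Theta}\sum_{t=1}^T\ell^t(\theta).$$

The same loss is used for adaptation and evaluation, so our lower bounds do not rely on a mismatch between the two.

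**Memory.** A learner with $S$ bits carries an $S$-bit string from one round to the next. It knows the round number and the family from which tasks are drawn. It has unlimited computation, full access to the current task, and free random bits that may be shared across rounds.

**Intuition.** The adapted loss is close to a shifted Moreau envelope,

$$m^t(\theta)=\min_y\Big\{f^t(y)+\frac{\|y-\theta\|^2}{4\eta}\Big\}-2\kappa .$$

**Lemma 1.** *The functions $\ell^t$ and $m^t$ are 1-Lipschitz, $m^t$ is convex and differentiable, and $0\le\ell^t-m^t\le3\kappa$.*

Thus OGD on $m^t$ has regret $O(\sqrt T+\kappa T)$. To do better, we maintain a distribution over initializations and linearize $m^t$ at its mean. The linear part is controlled by a quadratic penalty around a state vector $w$, which survives when the buffer is emptied. The remainder is nonnegative and is controlled by exponential weights on the buffer. Whenever the remainder is much larger than $\kappa$ on average, playing the mean is better than sampling. Playing the mean occasionally therefore pays for most of the variance.

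**Anchored Replay.** Fix a $1/T$-net $\mathcal N\subset\Theta$ with $|\mathcal N|\le(3T)^d$, and set

$$H=d\ln(3T),\qquad \alpha=\sqrt T,\qquad \gamma=\sqrt{H/(\kappa B)}.$$

For a distribution $p$ on $\mathcal N$ with mean $\bar p$, define

$$\Phi(p)=\sum_{s\in\text{buffer}}\mathbb E_p\,\ell^s+\frac\alpha2\|\bar p-w\|^2+\frac4\gamma\sum_\theta p(\theta)\ln p(\theta).$$

Its minimizer is a Gibbs distribution for the buffered loss plus the linear correction $\alpha\langle\bar p-w,\theta\rangle$. The architecture is therefore that of B-MOML, lifted to distributions.

> **Algorithm 1: Anchored Replay**
>
> Start with any $w\in\mathcal N$ and an empty buffer. If $\gamma\le1$, then in each round $t$:
>
> 1. Compute $p^t=\arg\min\Phi$.
> 2. Play $\bar p^t$ with probability $\gamma$, and otherwise play a sample from $p^t$.
> 3. Add $f^t$ to the buffer.
> 4. If the buffer holds $B$ tasks, move $w$ to the net point nearest the mean of $\arg\min\Phi$, and empty the buffer.
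>
> If $\gamma>1$, use no buffer. Play $w$, project $w-\nabla m^t(w)/\alpha$ onto $\Theta$, and move $w$ to the nearest net point.

### 2.1. Analysis of Anchored Replay

**Theorem 1.** *Let $1\le B\le T$. Algorithm 1 keeps fewer than $B$ tasks and $\lceil d\log_2(3T)\rceil$ further bits between rounds. For every task sequence,*

$$\mathbb E R_T\le6\sqrt T+11\,T\min\Big\{\kappa,\sqrt{\kappa d\ln(3T)/B}\Big\}.$$

The proof uses only the conclusions of Lemma 1. It therefore covers other adaptation rules, such as several steps on a separate convex support loss. If $U^t$ is nonexpansive and moves points by at most $\tau\le1$, take $m^t=f^t-\tau$ and $\kappa=\tau$.

The next theorem shows that no other use of the same memory is substantially better.

**Theorem 2.** *Let $n\ge d\ge C\log(2nT)$. There is a family of fewer than $2^n$ tasks with the following property. For every integer $B\ge1$ and every learner with $Bn$ bits, there is a distribution on the family under which i.i.d. tasks give*

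$$\mathbb E R_T\ge c\Big(\sqrt T+T\min\big\{\kappa,\sqrt{\kappa d/B}\big\}\Big).$$

Each task fits in $n$ bits, so the learner has room for $B$ tasks. Using that room for sketches, gradient tables, curvature estimates or distilled data cannot beat the bound.

**Corollary 1.** *Let $S\ge\lceil d\log_2(3T)\rceil$ and $d\ge C\log(2ST)$. Consider learners that keep $B$ past tasks of their choice and $S$ further bits. For $1\le B\le T$, their minimax regret is*

$$\sqrt T+T\min\big\{\kappa,\sqrt{\kappa d/B}\big\}$$

*up to a factor $O(\sqrt{\log 3T})$. For $B=0$ it is $\Theta(\sqrt T+\kappa T)$. With unlimited memory it is given by the case $B=T$.*

*Proof.* Apply Theorem 2 with $n=S$. Such a learner uses at most $(B+1)n$ bits, and $Tn$ bits hold the entire history. The upper bounds follow from Theorem 1. ∎

For $T\gg\max\{d/\kappa,1/\kappa^2\}$, perfect recall therefore has regret about $\sqrt{T\max\{1,\kappa d\}}$. Up to logarithms, matching it takes $B\asymp T\min\{1,\kappa d\}$ tasks. Some restriction on $T$ is unavoidable, since for fixed $d$ and $T\to\infty$ one can run a low-memory experts algorithm on a net.

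**The memory bound behind Theorem 2.** Let $N=2^r$ and $n\ge r$. For $\omega\in\mathbb R^N$ write $\operatorname{av}(\omega)=N^{-1}\sum_u\omega_u$. Products of such vectors are coordinatewise. Let $0<q\le1/2$. Call $\xi:\{0,1\}^n\to\{0,1\}^N$ a *$q$-sampler* if, for uniform $z$, each $\xi_u(z)$ has mean $q$ and $\phi(z)=q-\xi(z)$ satisfies

$$\Pr_z\big[\operatorname{av}(\omega\phi(z))>N^{-1/4}\big]\le2^{-n/8}\qquad\text{for every }\omega\in[0,1]^N.\tag{1}$$

**Proposition 1.** *There are absolute constants $c_0,r_0>0$ such that the following holds. Let $\xi$ be a $q$-sampler, $r\ge r_0$, $T\le N^{1/100}$, $B\ge1$ an integer, and*

$$0<\varepsilon\le c_0\min\big\{1,\sqrt{r/(qB)}\big\}.$$

*Draw $u$ uniformly, and then draw $z_1,\dots,z_T$ independently with density $1+\varepsilon\phi_u$ relative to the uniform distribution. A one-pass learner with $Bn$ bits identifies $u$ with probability at most $2N^{-1/100}$.*

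The proof runs backward in time and replaces the learner's memory by a small set of samples. It calls a sample a *hit* if that sample noticeably helps to explain the final memory state. Whether a sample is a hit depends on both earlier and later hits, which prevents a direct union bound. We keep only a random $1/64$ of the hits and amplify their signal by 64. This preserves expectations, and the kept hits are cheap enough to enumerate. All proofs are in Appendix A.

## 3. Few-Shot Regression

The tasks in Theorem 2 are designed to be hard. The need for memory also appears in linear regression with the Huber loss $h=h_1$, where

$$h_L(x)=\begin{cases}Lx^2/2,&|x|\le1/L,\\ |x|-1/(2L),&|x|>1/L.\end{cases}$$

A task is now a dataset with $\|x_i\|\le1$ and $|y_i|\le3$, and $f(\theta)$ is the mean of $h(\langle\theta,x_i\rangle-y_i)$.

**Theorem 3.** *Let $d\ge C\log(2T)$ and $0<\eta\le1/2$. For every learner with $S$ bits, there is a distribution on Huber regression tasks with at most two examples each under which i.i.d. tasks give*

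$$\mathbb E R_T\ge\frac{c\,\eta^2\,T}{\log(2T)\,\max\{\log(2T),\sqrt S\}}.$$

Take $\eta$ constant and $d=\Theta(\log T)$. Perfect recall gives regret $O(\sqrt T\log T)$ by Theorem 1. Any learner within polylogarithmic factors of this needs $T/\mathrm{polylog}\,T$ bits. Without the adaptation step, OGD has regret $O(\sqrt T)$ on the same tasks with $O(\log^2T)$ bits.

## 4. Conclusion

A single adaptation step can turn a problem that needs almost no memory into one that needs almost all of the past. The state-plus-buffer design of Acar et al. (2021) suffices for the optimal tradeoff, but the state cannot replace the buffer.

Three limitations remain. The bounds differ by a factor $\sqrt{\log T}$. Algorithm 1 takes time and within-round workspace exponential in $d$. Finally, the lower bounds concern the standard protocol, in which the learner chooses the initialization and the adaptation rule is fixed.

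## References

- Acar, D. A. E., Zhu, R., and Saligrama, V. Memory efficient online meta learning. *ICML*, 2021.
- Carmon, D., Livni, R., and Yehudayoff, A. The sample complexity of ERMs in stochastic convex optimization. *AISTATS*, 2024.
- Chang, M.-C. A polynomial bound in Freiman's theorem. *Duke Mathematical Journal*, 2002.
- Chen, X., Papadimitriou, C., and Peng, B. Memory bounds for continual learning. *FOCS*, 2022.
- Feldman, V. Generalization of ERM in stochastic convex optimization: The dimension strikes back. *NeurIPS*, 2016.
- Finn, C., Abbeel, P., and Levine, S. Model-agnostic meta-learning for fast adaptation of deep networks. *ICML*, 2017.
- Finn, C., Rajeswaran, A., Kakade, S., and Levine, S. Online meta-learning. *ICML*, 2019.
- Garg, S., Raz, R., and Tal, A. Extractor-based time-space lower bounds for learning. *STOC*, 2018.
- Garg, S., Kothari, P. K., Liu, P., and Raz, R. Memory-sample lower bounds for learning parity with noise. *RANDOM*, 2021.
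- Khodak, M., Balcan, M.-F., and Talwalkar, A. Provable guarantees for gradient-based meta-learning. *ICML*, 2019.
- Peng, B. and Rubinstein, A. Near optimal memory-regret tradeoff for online learning. *FOCS*, 2023.
- Raz, R. Fast learning requires good memory: A time-space lower bound for parity learning. *FOCS*, 2016.
- Schneider, J. and Vodrahalli, K. Online learning with bounded recall. *ICML*, 2024.
- Srinivas, V., Woodruff, D. P., Xu, Z., and Zhou, S. Memory bounds for the experts problem. *STOC*, 2022.
- Zhou, P., Yuan, X., Xu, H., Yan, S., and Feng, J. Efficient meta learning via minibatch proximal update. *NeurIPS*, 2019.
- Zhuang, Z., Wang, Y., Yu, K., and Lu, S. No-regret non-convex online meta-learning. *ICASSP*, 2020.
- *An optimal memory lower bound for learning parity with noise.* arXiv:2612.49123.
- *Sample–memory tradeoffs for one-pass learning with noisy labels.* arXiv:2612.50783.

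## A. Appendix

### A.1. Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1.* A gradient step of size at most $2/L$ on a convex $L$-smooth function is nonexpansive, so $\ell^t$ is 1-Lipschitz. The stated properties of the Moreau envelope are standard.

Put $g=\nabla f^t(\theta)$ and $A=f^t(\theta)-\eta\|g\|^2$. Convexity gives $\ell^t(\theta)\ge A$ and $m^t(\theta)+2\kappa\ge A$. Smoothness gives $\ell^t(\theta)\le A+\kappa/2$. Taking $y=\theta-2\eta g$, it also gives $m^t(\theta)+2\kappa\le A+2\kappa$. Hence $0\le\ell^t-m^t\le5\kappa/2$. ∎

*Proof of Theorem 1.* Rounding a point of $\Theta$ to $\mathcal N$ changes its squared distance to any point of $\Theta$ by at most $4/T$.

**The case $\gamma>1$.** The minimum in the theorem equals $\kappa$. The usual OGD inequality, with rounding included, gives for every $\theta\in\Theta$

$$m^t(w^t)-m^t(\theta)\le\frac\alpha2\Big(\|w^t-\theta\|^2-\|w^{t+1}-\theta\|^2+\frac4T\Big)+\frac1{2\alpha}.$$

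Summing and applying Lemma 1 gives $R_T\le4.5\sqrt T+3\kappa T$.

**The case $\gamma\le1$.** Fix a block of rounds with a common anchor $w$. Let $\Phi^t$ be the objective in step 1 of round $t$, and put $\Phi^{t+1}(p)=\Phi^t(p)+\mathbb E_p\ell^t$, also for the last round of the block. The minimizer $p^t$ has full support, so first-order optimality gives

$$\Phi^t(p)=\min\Phi^t+\frac\alpha2\|\bar p-\bar p^t\|^2+\frac4\gamma\mathrm{KL}(p\,\|\,p^t).\tag{2}$$

With $g=\nabla m^t(\bar p^t)$, write

$$\ell^t(\theta)=m^t(\bar p^t)+\langle g,\theta-\bar p^t\rangle+\rho(\theta).$$

By Lemma 1, $0\le\rho\le4+3\kappa\le8$ on $\Theta$. Add $\mathbb E_p\ell^t$ to (2), and minimize the quadratic and entropic parts separately:

$$\min\Phi^{t+1}-\min\Phi^t\ge m^t(\bar p^t)-\frac1{2\alpha}-\frac4\gamma\ln\mathbb E_{p^t}e^{-\gamma\rho/4}.$$

For $0\le x\le2\gamma$ we have $e^{-x}\le1-(1-\gamma)x$. Also $\mathbb E_{p^t}\rho=\mathbb E_{p^t}\ell^t-m^t(\bar p^t)$. Therefore

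$$\min\Phi^{t+1}-\min\Phi^t\ge(1-\gamma)\mathbb E_{p^t}\ell^t+\gamma\, m^t(\bar p^t)-\frac1{2\alpha}\ge\mathbb E\,\ell^t(\theta^t)-3\gamma\kappa-\frac1{2\alpha}.\tag{3}$$

At the start of the block, $\min\Phi\ge-4H/\gamma$. Let $w'$ be the mean of the minimizer at the end of the block. Applying (2) to the point mass at any $\theta\in\mathcal N$ shows that, at the end,

$$\min\Phi\le\sum_{t\in\text{block}}\ell^t(\theta)+\frac\alpha2\big(\|\theta-w\|^2-\|\theta-w'\|^2\big).$$

Sum (3) over all blocks, of which there are at most $2T/B$. The squared distances telescope to at most $2\alpha$, and rounding adds at most $2\alpha$. Replacing the comparator by a net point costs at most 1. Thus

$$\mathbb E R_T\le1+4\alpha+\frac T{2\alpha}+3\gamma\kappa T+\frac{8TH}{\gamma B}\le6\sqrt T+11\,T\sqrt{\kappa H/B}.\qquad∎$$

### A.2. Proof of Proposition 1

Set

$$\delta=N^{-1/4},\qquad\lambda=\tfrac18\ln N,\qquad\Lambda=N^{1/50},$$

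and take $r_0$ large. Let $\Pr_0$ and $\mathbb E_0$ refer to independent *uniform* samples $z_1,\dots,z_T$.

We first show that no choice of a small set of samples strongly favors many candidates. This is an analogue of the inequality of Chang (2002).

**Lemma 2.** *With $\Pr_0$-probability at least $1-e^{-\lambda}$, every $J\subseteq[T]$ satisfies*

$$\sum_{t\in J}\phi_u(z_t)\le7\sqrt{q|J|\lambda}$$

*for all but a $2Te^{-\lambda}$ fraction of $u$.*

*Proof.* Call $J$ *small* if $q|J|<4\lambda$. For small $J$ and every $u$, the sum is at most $q|J|\le2\sqrt{q|J|\lambda}$.

For any other $J$, put $\beta=\sqrt{\lambda/(q|J|)}\le1/2$. Scan $J$ in increasing order, starting from $\omega\equiv e^{-\lambda}$. *Defer* $t$ if

$$\operatorname{av}\big(\omega\,\mathbf 1\{\omega<1\}\,\phi(z_t)\big)>\delta.$$

Otherwise multiply each coordinate $\omega_u<1$ by $1+\beta\phi_u(z_t)$. Let $J_1$ be the set of times that are not deferred.

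At the end, $\operatorname{av}(\omega)\le e^{-\lambda}+T\delta\le2e^{-\lambda}$. So all but a $2e^{-\lambda}$ fraction of the coordinates never reach 1, and these satisfy

$$\prod_{t\in J_1}(1+\beta\phi_u(z_t))<e^\lambda.$$

Fix such a $u$, and suppose $Z=\sum_{t\in J_1}\phi_u(z_t)\ge0$. The identity $\phi_u^2=q(1-q)-(1-2q)\phi_u$ gives $\sum_{t\in J_1}\phi_u(z_t)^2\le q|J|$. Since $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$,

$$Z\le\lambda/\beta+\beta q|J|=2\sqrt{q|J|\lambda}.\tag{4}$$

For fixed $J$, the weights at time $t$ depend only on earlier samples. By (1), the probability that at least half of $J$ is deferred is at most $(2\cdot2^{-n/16})^{|J|}$. A set that is not small has size at least $8\lambda$. So the probability that this happens for any such set is at most

$$\sum_{k\ge8\lambda}(2T2^{-n/16})^k\le e^{-\lambda}.$$

Outside this event, scan $J$, then scan its deferred set, and continue until a small set remains. The sizes halve each time, and there are at most $T$ scans. Adding (4) over the scans, together with the bound for the last set, gives at most $2\sqrt{q|J|\lambda}\sum_{j\ge0}2^{-j/2}\le7\sqrt{q|J|\lambda}$. ∎

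**Step 1: truncated likelihood ratios.** By averaging over its random bits, assume that the learner is deterministic. Let $M_t$ be its memory after $t$ samples. Define vectors in $\mathbb R^N$ by $X_0=\tilde X_0\equiv1$ and

$$\tilde X_t=\mathbb E_0\big[X_{t-1}(1+\varepsilon\phi(z_t))\mid M_t\big],\qquad X_t=\tilde X_t\,\mathbf 1\{\tilde X_t\le\Lambda^2\}.$$

Without truncation, this recursion computes the likelihood ratio $X_t^*$ of $M_t$ given $u$, relative to $\Pr_0$. Hence $0\le X_t\le\tilde X_t\le X_t^*$ and $\mathbb E_0\operatorname{av}(X_t^*)=1$.

The mass removed at time $\tau$ is

$$\mu_\tau=\mathbb E_0\operatorname{av}\big(\tilde X_\tau\mathbf 1\{\tilde X_\tau>\Lambda^2\}\big),$$

so $\mathbb E_0\operatorname{av}(X_T^*-X_T)=\sum_\tau\mu_\tau$. For any guess $\hat u(M_T)$ it follows that

$$\Pr[\hat u=u]=\frac1N\mathbb E_0X^*_{T,\hat u}\le\frac{\Lambda^2}N+\sum_{\tau=1}^T\mu_\tau.\tag{5}$$

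**Step 2: a backward process.** Fix $\tau$ and put $g_\tau=\mathbf 1\{\tilde X_\tau>\Lambda^2\}$. By Markov's inequality, $\mathbb E_0\operatorname{av}(g_\tau)\le\Lambda^{-2}$. For $t=\tau,\dots,1$, call $t$ a *hit* if

$$\operatorname{av}\big(g_tX_{t-1}\phi(z_t)\big)>\Lambda^3\delta.\tag{6}$$

Each hit is *kept* with probability $1/64$, using an independent coin. Set

$$\tilde g_{t-1}=\begin{cases}g_t\,(1+64\varepsilon\phi(z_t))&\text{if $t$ is a kept hit},\\ g_t&\text{otherwise},\end{cases}\qquad g_{t-1}=\min\{\tilde g_{t-1},\Lambda\}.$$

We take $c_0\le1/64$, so $0\le\tilde g_{t-1}\le2\Lambda$.

The vector $g_t$ depends only on $M_t$ and on the samples and coins after time $t$. Under $\Pr_0$, those samples and coins are independent of $(M_{t-1},z_t)$. Therefore

$$Y_t:=\mathbb E_0\operatorname{av}(g_t\tilde X_t)=\mathbb E_0\operatorname{av}\big(g_tX_{t-1}(1+\varepsilon\phi(z_t))\big)\le\mathbb E_0\operatorname{av}(\tilde g_{t-1}X_{t-1})+\Lambda^3\delta.\tag{7}$$

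For a hit, the last step follows by averaging over its coin. For any other time, it follows because (6) fails. Note that $Y_\tau=\mu_\tau$.

**Step 3: there are few hits.** Let $K=32B+\lceil192\lambda\rceil$. Suppose there are at least $K$ hits, and consider the first $K$ found by the backward process. By Chernoff's bound, the probability that more than $K/32$ of them are kept is at most $e^{-K/192}\le e^{-\lambda}$.

Otherwise, record a *witness* consisting of $M_\tau$, the $K$ times, which of them are kept, and the values of the kept samples. The number of possible witnesses is at most

$$2^{Bn}\,(2T)^K\,2^{Kn/32}\le2^{3Kn/32}.$$

A witness determines the vector $g_t$ at each of its $K$ times.

Fix a witness and regard these vectors as constants. Consider the event that (6) holds with these constant vectors at all $K$ times. We do not require the actual memory or samples to agree with the witness. The vector $g_tX_{t-1}/\Lambda^3\in[0,1]^N$ now depends only on $z_1,\dots,z_{t-1}$. Applying (1) in increasing order of time bounds the probability of the event by $2^{-Kn/8}$. A union bound over witnesses gives

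$$\Pr\nolimits_0[\text{at least $K$ hits}]\le e^{-\lambda}+2^{-Kn/32}\le2e^{-\lambda}.$$

**Step 4: the kept hits carry little information.** Let $J_t$ be the set of kept hits at times $t,\dots,\tau$. Then

$$\tilde g_{t-1}\le g_\tau\exp\Big(64\varepsilon\sum_{s\in J_t}\phi(z_s)\Big).$$

For small enough $c_0$ we have $448\,\varepsilon\sqrt{qK\lambda}\le\ln\Lambda$. Lemma 2 and Step 3 then give, for every $t$,

$$\mathbb E_0\operatorname{av}\big(\mathbf 1\{\tilde g_{t-1}>\Lambda g_\tau\}\big)\le\zeta:=5Te^{-\lambda}.$$

We have $\tilde g_{t-1}-g_{t-1}\le\Lambda\,\mathbf 1\{\tilde g_{t-1}>\Lambda g_\tau\}$ and $X_{t-1}\le\min\{\tilde X_{t-1},\Lambda^2\}$. So (7) yields

$$Y_t\le Y_{t-1}+\Lambda^3(\delta+\zeta).$$

At the other end,

$$Y_0=\mathbb E_0\operatorname{av}(g_0)\le\Lambda\,\mathbb E_0\operatorname{av}(g_\tau)+\Lambda\zeta\le\Lambda^{-1}+\Lambda\zeta.$$

Hence $\mu_\tau\le\Lambda^{-1}+12T^2\Lambda^3e^{-\lambda}$. Substituting in (5),

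$$\Pr[\hat u=u]\le N^{-0.96}+N^{-0.01}+12N^{-0.035}\le2N^{-0.01}.\qquad∎$$

### A.3. Proof of Theorem 2

Fix a unit vector $e$. The family contains the two linear tasks $\pm\frac12\langle e,\theta\rangle$, whose adapted losses are $\pm\frac12\langle e,\theta\rangle-\eta/4$. With independent uniform signs $\sigma_t$, every learner has expected regret $\frac12\mathbb E|\sum_t\sigma_t|\ge\sqrt{T/8}$. It remains to prove the second term of the bound, and we may assume $\kappa>T^{-1/2}$.

**Packing.** Let $r=\lfloor c_1d\rfloor$ for a small constant $c_1\le1/8$, and let $N=2^r$. Random sign vectors and Hoeffding's inequality give $N$ unit vectors $v'_u\perp e$ with pairwise inner products at most $1/15$. The unit vectors $v_u=(e+\sqrt{15}\,v'_u)/4$ satisfy

$$\langle v_u,e\rangle=\tfrac14,\qquad\|v_u+v_{u'}\|\le\tfrac32\quad(u\ne u').$$

Consequently,

$$\theta\in\Theta\text{ and }\langle v_u,\theta\rangle\ge\tfrac34\quad\Longrightarrow\quad\langle v_{u'},\theta\rangle\le\tfrac34\text{ for all }u'\ne u.\tag{8}$$

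The caps $\mathcal C_u=\{\theta\in\Theta:\langle v_u,\theta\rangle>3/4\}$ are therefore disjoint. Write $s=s(\theta)=\max_u\langle v_u,\theta\rangle$. For large $C$, the hypotheses give $r\ge r_0$, $T\le N^{1/100}$ and $n\le N^{1/4}$.

**Sampler.** Let $q$ be the power of two in $(\kappa/16,\kappa/8]$. Then $qN$ is an integer. Let $D$ be the largest even integer with $n':=Dr\le n-1$, so that $D\ge2$ and $n'\ge n/2$.

Identify $z\in\{0,1\}^{n'}$ with a polynomial of degree less than $D$ over $\mathbb F_N$. Let $\xi_u(z)$ indicate that $z(u)$ lies in a fixed set of size $qN$. These indicators are $D$-wise independent with mean $q$. For $\omega\in[0,1]^N$, the $D$-th moment of $\sum_u\omega_u\phi_u$ is thus the same as under full independence, and it is at most $(DN)^{D/2}$ by Hoeffding's inequality. Markov's inequality gives

$$\Pr\big[\operatorname{av}(\omega\phi)>N^{-1/4}\big]\le(D/\sqrt N)^{D/2}\le N^{-D/8}=2^{-n'/8}.$$

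So $\xi$ is a $q$-sampler.

**Tasks that penalize random caps.** For a nonempty closed convex set $P$, the function $h_L(\operatorname{dist}(\cdot,P))$ is a Moreau envelope of the distance to $P$. It is convex, 1-Lipschitz and $L$-smooth. Define

$$f_z(\theta)=h_1(\operatorname{dist}(\theta,P_z)),\qquad P_z=\{\theta:\langle v_u,\theta\rangle\le\tfrac34\text{ whenever }\xi_u(z)=1\}.$$

Suppose $\theta\in\mathcal C_u$ and $\xi_u(z)=1$. The point $\theta-(s-\frac34)v_u$ lies in $\Theta$, and by (8) it is the projection of $\theta$ onto $P_z$. The gradient step moves a fraction $\eta$ of the way to it. Every other $\theta\in\Theta$ lies in $P_z$. So on $\Theta$ the adapted loss is

$$b(s)\sum_u\xi_u(z)\mathbf 1\{\theta\in\mathcal C_u\},\qquad b(s)=\tfrac12(1-\eta)^2(s-\tfrac34)_+^2\le\tfrac1{32}.$$

**A task whose adaptation rewards every cap.** Let $P=\{\theta:s(\theta)\le7/8\}$ and

$$f_+(\theta)=\tfrac12\langle e,\theta\rangle+\tfrac12h_L(\operatorname{dist}(\theta,P)).$$

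For $\theta\in\Theta$, let $u$ attain the maximum $s$, and put $x=(s-\frac78)_+$. As before, the projection of $\theta$ onto $P$ is $\theta-xv_u$. The adapted point is

$$\theta^+=\theta-\tfrac\eta2e-\tfrac\eta2h_L'(x)v_u.$$

It violates constraint $u$ by $x^+=(x-\frac\eta8-\frac\eta2h'_L(x))_+$. Moreover,

$$\theta^+-x^+v_u=\theta-yv_u-\tfrac\eta2e\qquad\text{for some }0\le y\le x.$$

This point lies in $P$. Indeed, $\theta-yv_u$ satisfies all the other constraints (by (8) if $x>0$), and subtracting $\eta e/2$ decreases every $\langle v_{u'},\cdot\rangle$. Hence $\operatorname{dist}(\theta^+,P)=x^+$, and the adapted loss is

$$\tfrac12\langle e,\theta\rangle-\tfrac\eta4+W(s),\qquad W(s)=-\tfrac\eta{16}h_L'(x)+\tfrac12h_L(x^+).$$

We have $W(s)=0$ for $s\le7/8$, and $W(\frac78+\frac\eta8)=-\kappa/128$. The whole family has at most $2^{n'}+3<2^n$ tasks.

**The distribution.** Put $\varepsilon=c_0\min\{1,\sqrt{r/(2qB)}\}$ and draw $u$ uniformly. In each round, draw $z$ with density $1+\varepsilon\phi_u$, and present one of $f_z$, $f_+$ and $-\frac12\langle e,\cdot\rangle$, chosen uniformly.

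The mean of $\xi_u(z)$ is now $q-\varepsilon q(1-q)$. By pairwise independence, every other $\xi_{u'}(z)$ still has mean $q$. With $V=qb+W$, the expected adapted loss is

$$\mathcal L_u(\theta)=\tfrac13\Big(-\tfrac\eta2+V(s)-\varepsilon q(1-q)\,b(s)\,\mathbf 1\{\theta\in\mathcal C_u\}\Big).$$

The function $V$ is nonnegative for $s\le7/8$, while $V(\frac78+\frac\eta8)\le\kappa/256-\kappa/128<0$. A minimizer $s^*$ of $V$ on $[-1,1]$ therefore exceeds $7/8$, and $b(s^*)\ge1/512$. For every $\theta\in\Theta$,

$$\mathcal L_u(\theta)-\mathcal L_u(s^*v_u)\ge\frac{\varepsilon q(1-q)}3\Big(\frac1{512}-\frac{\mathbf 1\{\theta\in\mathcal C_u\}}{32}\Big).$$

The learner has at most $2Bn'$ bits, and each task is a randomized function of that round's $z$. Naming the cap that contains $\theta^t$, if there is one, is thus a guess to which Proposition 1 applies. Hence $\Pr[\theta^t\in\mathcal C_u]\le2N^{-1/100}\le1/32$.

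Given $u$, the task in round $t$ is independent of $\theta^t$. Therefore

$$\mathbb E R_T\ge\sum_{t=1}^T\mathbb E\big[\mathcal L_u(\theta^t)-\mathcal L_u(s^*v_u)\big]\ge\frac{\varepsilon q\,T}{6144}\ge c\,T\min\big\{\kappa,\sqrt{\kappa d/B}\big\}.$$

This holds on average over $u$, so it holds for some fixed $u$. For that $u$ the tasks are i.i.d. ∎

### A.4. Proof of Theorem 3

Let $r=\lceil C_1\log(2T)\rceil$ for a large constant $C_1$, and choose $C$ so that $2r\le d$. For $u,a\in\{0,1\}^r$ put $\chi_u(a)=(-1)^{\langle u,a\rangle}$. A sample is $z=(a,\sigma)$ with $\sigma\in\{\pm1\}$, so $n=r+1$. Take $q=1/2$ and $\phi_u(z)=-\sigma\chi_u(a)/2$.

Orthogonality of the characters and Chebyshev's inequality give (1). Proposition 1 therefore applies to $S$-bit learners for some $\varepsilon\ge c\min\{1,r/\sqrt S\}$.

**Three tasks.** Given $z$, let $x=(a,\mathbf 1-a)/(2\sqrt r)$, padded with zeros. Then $\|x\|=1/2$, and $v=\langle\theta,x\rangle\in[-\frac12,\frac12]$. If $f(\theta)=F(v)$, the gradient step sends $v$ to $v-\frac\eta4F'(v)$. Put $\nu=\eta/8$. Below we omit additive terms that do not depend on $\theta$.

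1. For $b\in[0,\nu]$, the dataset $\{(x,b+1),(2x,-3)\}$ has $F(v)=\frac v2+\frac14(v-b)_+^2$ on $[-1,1]$. Its adapted loss is
$$\frac v2-\frac\nu2(v-b)_++\frac14\big((1-\nu)(v-b)_+-\nu\big)_+^2.$$
The last term is nonnegative and vanishes for $v\le\nu$.
2. The dataset $\{(x,2)\}$ has adapted loss $-v$.
3. The dataset $\{(x,0)\}$ has adapted loss $\frac12(1-\eta/4)^2v^2$.

Present these with probabilities proportional to $1$, $\frac12$ and $\frac12(1-\eta/4)^{-2}$. The first has probability $\pi\ge1/3$.

**Encoding the parity.** Let $\Delta=\nu/r$. For $b\in[0,\nu]$ let $\operatorname{sq}(b)=(-1)^j$, where $j\Delta$ is the multiple of $\Delta$ nearest to $b$. Draw $b$ with density $(1+\sigma\operatorname{sq}(b))/\nu$, and define

$$Q(v)=\int_0^\nu\operatorname{sq}(b)(v-b)_+\,db,\qquad A=\Delta^2/4.$$

Integrating the square wave twice shows that $0\le Q\le A$ on $\mathbb R$, and that $Q(j\Delta)=A\,\mathbf 1\{j\text{ odd}\}$ for $0\le j\le r$. Also,

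$$\frac12\int_0^\nu(v-b)_+\,db\le\frac{v^2}4,$$

with equality on $[0,\nu]$.

When $z$ has density $1+\varepsilon\phi_u$, the vector $a$ is uniform and $\mathbb E[\sigma\mid a]=-\varepsilon\chi_u(a)/2$. The expected adapted loss is therefore

$$\mathcal L_u(\theta)=\Gamma_u(\theta)+\frac{\pi\varepsilon}4\,\mathbb E_a\big[\chi_u(a)Q(v)\big],$$

where $\Gamma_u\ge0$, and $\Gamma_u(\theta)=0$ if $v\in[0,\nu]$ for every $a$.

**The comparator.** The point $\theta_u=(2\sqrt r\,\Delta u,0)$ has norm at most $2\nu\le1$ and gives $v=\Delta\langle u,a\rangle\in[0,\nu]$. Thus $Q(v)=A(1-\chi_u(a))/2$. It follows that $\mathcal L_u(\theta_u)=-\pi\varepsilon A/8$ for $u\ne0$, and $\mathcal L_0(\theta_0)=0$.

**The learner.** For any $\theta$, Parseval's identity shows that at most 16 values of $u$ satisfy $\mathbb E_a[\chi_uQ(v)]\le-A/4$. Every $u$ satisfies $\mathbb E_a[\chi_uQ(v)]\ge-A$. By Proposition 1, the true $u$ is among these values for $\theta^t$ with probability at most $32N^{-1/100}$. Hence

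$$\mathbb E\big[\mathcal L_u(\theta^t)-\mathcal L_u(\theta_u)\big]\ge\frac{\pi\varepsilon A}4\Big(\frac14-32N^{-1/100}-\frac1N\Big)\ge\frac{c\,\eta^2}{r\max\{r,\sqrt S\}}.$$

Sum over $t$ and fix a value of $u$ that attains at least the average. ∎
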